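# What Strategic Samples Add to Trusted Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a population mean from $k$ trusted samples and $n$ samples held by strategic agents, each of whom wants the estimate to be close to her own value. A truthful estimator can use the trusted samples to place the phantoms of a generalized median. We determine how much the strategic samples then add. Near a fixed distribution with a continuous, positive density at its mean, they improve the mean squared error by a constant factor, which we compute. Near a Gaussian, an unlimited supply multiplies the effective sample size by $\pi/(\pi-2)$. Our main result concerns the worst case over distributions with bounded support. There, an unlimited supply of strategic samples is worth exactly $(c+o(1))k^{4/5}$ additional trusted samples, where $c=5(4\pi^2/27)^{1/5}$ comes from the sharp constant in Nash's inequality. This value is attained as soon as $n/k^{4/5}\to\infty$.

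## 1. Introduction

When the people who supply data care about the resulting estimate, averaging their reports invites exaggeration. Caragiannis, Procaccia and Shah (2016) asked how well a population mean can be estimated by a *truthful* rule. Under mild conditions, such a rule returns the median of the reports and of some fixed values called *phantoms*. They showed that on $[0,1]$, even as the number of samples grows, the best placement of phantoms leaves a worst-case mean squared error (MSE) of $1/16$.

By comparison, the minimax MSE with $K$ honest samples is $1/(4(\sqrt K+1)^2)$ (Hodges & Lehmann, 1950). This equals $1/16$ at $K=1$. In this sense, an unlimited number of strategic samples is worth one honest sample.

Often both kinds of data are available. A city choosing the opening hour of a service can poll many residents, who know how their answers will be used. It may also hold a smaller sample of directly observed schedules. Those observations cannot be manipulated, so they can determine the phantoms without harming truthfulness. They also give a consistent estimate on their own, which raises the question of whether the poll is still useful.

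> *Given $k$ trusted samples, how many more trusted samples is a large strategic sample worth to a truthful estimator?*

### 1.1. Our Results

Our lower bounds follow from one information inequality (Proposition 2.4). It limits how strongly a truthful estimator can react to the strategic data where the population is dense. It does not require anonymity. Our upper bounds use evenly spaced phantoms whose position is computed from the trusted data.

Our first result (Theorem 3.1) gives the exact local minimax risk near a distribution with a continuous, positive density $f$ at its mean $\mu$. In effect, each agent contributes only whether her value exceeds $\mu$, and the weight on that information cannot exceed $1/f(\mu)$.

Our main result (Theorem 4.1) shows that if $n/k^{4/5}\to\infty$, the minimax MSE over all distributions on $[0,1]$ is
$$\frac1{4k}\Big(1-(c+o(1))\,k^{-1/5}\Big),\qquad c=5\Big(\frac{4\pi^2}{27}\Big)^{1/5}\approx5.39 .$$
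This is the minimax MSE of $k+(c+o(1))k^{4/5}$ honest samples. The worth of the strategic data thus grows without bound in $k$, yet is a vanishing fraction of $k$. A poll much smaller than the trusted sample already delivers essentially all of it.

### 1.2. Related Work

The closest work is that of Caragiannis et al. (2016), whose model is our case $k=0$. They suggest studying estimators with side information, such as a variance or a prior. The structure of truthful rules is due to Moulin (1980) and Barberà et al. (1993). Jennings et al. (2021) give further representations and optimize the phantoms for other losses and priors. Huang et al. (2026) find tight approximation ratios for strategyproof regression. None of these papers has a trusted sample.

Placing phantoms according to outside information appears in mechanism design with predictions (Agrawal et al., 2022; see also Balkanski & Zhu, 2025). That work bounds approximation ratios given a prediction, rather than statistical risk. Charikar et al. (2017) combine trusted data with adversarially corrupted data, and Lam (2026) combines a trusted and a manipulable signal to score a single agent. We know of no earlier risk bounds for our setting beyond those obtained by discarding one sample or treating both as honest.

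We borrow several statistical ideas. Proposition 2.4 modifies the van Trees inequality (Gill & Levit, 1995). The variance in Theorem 3.1 is that of a control-variate estimator, as in semi-supervised mean estimation (Zhang et al., 2019), except that here incentives dictate the covariate and cap its coefficient. The link between second-order minimax risk, shrinkage and variational problems goes back to Levit (1980) and Bickel (1981).

## 2. Model and Truthful Estimators

An unknown distribution $D$ on $\mathcal X=\mathbb R$ or $\mathcal X=[0,1]$ has CDF $F$ and mean $\mu=\mu(D)$. The trusted samples $\mathbf z=(z_1,\dots,z_k)$ and the strategic samples $\mathbf x=(x_1,\dots,x_n)$ are i.i.d. from $D$. We write $\bar z$ for the trusted average and $F_z,F_x$ for the two empirical CDFs.

An estimator is a measurable real function $g(\mathbf z,\mathbf x)$, with $\mathrm{MSE}(g,D)=\mathbb E(g-\mu)^2$. It is *truthful* if, for all $\mathbf z$ and $\mathbf x$, no agent $i$ gains by changing her report, under any utility that is single-peaked at $x_i$. For fixed $\mathbf z$, this is the definition of Caragiannis et al. Our lower bounds also cover randomized estimators that are truthful for every value of the random seed, by conditioning on the seed along with $\mathbf z$. The estimators we construct are deterministic.

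The following fact is known, and we include its short proof.

**Lemma 2.1** (Moulin, 1980; Barberà et al., 1993). *Let $g$ be truthful and fix $\mathbf z$. For each $t$ in the interior of $\mathcal X$ there is a family $W_t$ of sets of agents, closed under supersets, such that $g>t$ if and only if $\{i:x_i>t\}\in W_t$. Moreover, $W_t\supseteq W_{t'}$ for $t<t'$.*

*Proof.* View $g$ as a function of $x_i$ alone. If $g(x_i)<x_i$, then $g(x_i)$ is the maximum of this function, because any larger outcome is preferred by some utility single-peaked at $x_i$. Likewise, if $g(x_i)>x_i$, it is the minimum. Hence $\mathbf 1\{g>t\}$ is either constant in $x_i$ or equal to $\mathbf 1\{x_i>t\}$. Changing one report at a time gives the first claim. For the second, consider profiles with no report in $(t,t']$. ∎

Given a width $b>0$ and a distribution $P$ with CDF $F_P$, define
$$H_P(t)=F_P(t)+t/b,\qquad Q_P(y)=\min\{t\in\mathbb R:H_P(t)\ge y\}.$$
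The function $Q_P$ is nondecreasing and $b$-Lipschitz, and $Q_P(H_P(t))=t$. Subscripts $z$ and $x$ refer to the empirical distributions.

**Definition 2.2.** *The calibrated phantoms rule with width $b$ and anchor $\hat t=\hat t(\mathbf z)$ returns*
$$T=Q_x\big(H_z(\hat t)\big)=\mathrm{med}(x_1,\dots,x_n,\alpha_0,\dots,\alpha_n),\qquad \alpha_j=\hat t+b\big(F_z(\hat t)-j/n\big).$$

The two expressions agree because each is at most $t$ exactly when $\alpha_{nF_x(t)}\le t$. The phantoms depend only on $\mathbf z$, so the rule is truthful. It also satisfies
$$|T-\hat t|\le b\,\|F_z-F_x\|_\infty .\tag{1}$$

We now develop the tool for our lower bounds. Let $I$ be a compact interval in the interior of $\mathcal X$, and let $\bar g$ be the projection of $g$ onto $I$.

**Lemma 2.3.** *Let $g$ be truthful and let $D$ have a positive density $f$ on $I$. Let $v$ be bounded with $\mathbb E v(X)=0$ for $X\sim D$, and put $\kappa(t)=\mathbb E[v(X)\mathbf 1\{X>t\}]$. Then*
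$$\mathbb E\Big[\bar g\sum_i v(x_i)\Big]\le \mathbb E\,\frac{\kappa(\bar g)_+}{f(\bar g)} .$$

*Proof.* Condition on $\mathbf z$. Let $\Phi_t(p)$ be the probability that a set containing each agent independently with probability $p$ belongs to $W_t$. With $S=1-F$, we have $\Pr[g>t]=\Phi_t(S(t))$.

Given the other reports, the expectation of $\mathbf 1\{g>t\}v(x_i)$ is $\kappa(t)$ if $i$ is pivotal for $W_t$, and zero otherwise. The expected number of pivotal agents is $\Phi_t'(S(t))$ (the Margulis–Russo formula). Integrating over $t$ gives
$$\mathbb E\Big[\bar g\sum_i v(x_i)\Big]=\int_I\Phi_t'(S(t))\,\kappa(t)\,dt .$$
The families $W_t$ are nested, so $I$ splits into finitely many intervals on which $\Phi_t$ is a fixed polynomial. Inside each, $g$ has density $\Phi_t'(S(t))f(t)$. The bound follows. ∎

Next, let $s$ be bounded with mean zero under $D$, and let $r\|s\|_\infty\le1/2$. For $|\theta|\le r$, the distribution $D_\theta=(1+\theta s)D$ has mean $\mu_\theta=\mu+\theta\,\mathbb E_D[Xs(X)]$ and score $s_\theta=s/(1+\theta s)$. Draw $\theta$ from a density $\psi^2$, where $\psi\in C^1[-r,r]$ is positive inside the interval and vanishes at $\pm r$. Then draw the data from $D_\theta$.

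**Proposition 2.4.** *Suppose that every $\mu_\theta$ lies in $I$ and every $D_\theta$ has a positive density $f_\theta$ on $I$. Let $\tilde s$ be bounded, and put $\kappa_\theta(t)=\mathrm{Cov}_\theta(s_\theta-\tilde s,\mathbf 1\{X>t\})$. Every truthful $g$ satisfies*
$$\mathbb E(g-\mu_\theta)^2\ge\mathbb E(\bar g-\mu_\theta)^2\ge
\frac{\Big(\mathbb E_D[Xs(X)]-\mathbb E\big[\kappa_\theta(\bar g)_+/f_\theta(\bar g)\big]\Big)_+^2}
{k\,\mathbb E\,\mathrm{Var}_\theta(s_\theta)+n\,\mathbb E\,\mathrm{Var}_\theta(\tilde s)+4\int\psi'^2}.$$

*Proof.* The first inequality holds because $\mu_\theta\in I$. The derivative of $\psi(\theta)^2\,\mathbb E_\theta[\bar g-\mu_\theta]$ integrates to zero, so
$$\mathbb E\Big[(\bar g-\mu_\theta)\Big(\frac{2\psi'(\theta)}{\psi(\theta)}+\sum_js_\theta(z_j)+\sum_is_\theta(x_i)\Big)\Big]=\mathbb E_D[Xs(X)].$$
In the last sum write $s_\theta=(\tilde s-\mathbb E_\theta\tilde s)+v_\theta$, and bound the contribution of $v_\theta$ by Lemma 2.3. The remaining summands are orthogonal, and their second moments add up to the denominator. Cauchy–Schwarz completes the proof. ∎

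## 3. Distributions with a Density at the Mean

Let $D$ have finite variance and a continuous, positive density $f$ near $\mu$. Let $\mathcal N_\delta$ be the set of distributions $P$ with $|dP/dD-1|\le\delta$. Taking the worst case over $\mathcal N_\delta$ prevents an estimator from exploiting the exact shape of $D$. Let $k\to\infty$ with $k/n\to\rho\in[0,\infty)$, and put
$$B=\mathbf 1\{X>\mu\},\qquad V(\beta)=\mathrm{Var}(X-\beta B)+\rho\beta^2\,\mathrm{Var}(B).$$

**Theorem 3.1.** *With the infimum taken over truthful estimators,*
$$\lim_{\delta\to0}\ \liminf_{k\to\infty}\ \inf_g\ \sup_{P\in\mathcal N_\delta}k\cdot\mathrm{MSE}(g,P)=\min_{0\le\beta\le1/f(\mu)}V(\beta),$$
*and the same holds with $\limsup$. The calibrated phantoms rule with anchor $\bar z$ and fixed width $b$ achieves $V(\beta)$ for $\beta=1/(f(\mu)+1/b)$.*

*Proof.* We begin with the lower bound. Let $m=\mathrm{Cov}(X,B)=\frac12\mathbb E|X-\mu|$. Then
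$$V(\beta)=\mathrm{Var}X-2\beta m+(1+\rho)\beta^2\,\mathrm{Var}B .$$
Let $\beta$ be the constrained minimizer. The number $\kappa=m-(1+\rho)\beta\,\mathrm{Var}B$ is nonnegative, and is zero unless $\beta=1/f(\mu)$. Hence $\kappa/f(\mu)=\beta\kappa$.

Fix a bounded, centered $s$. Apply Proposition 2.4 with $r=k^{-1/4}$, with $\psi$ a rescaled cosine, with $I=[\mu-k^{-1/5},\mu+k^{-1/5}]$, and with $\tilde s=(k/n)\beta B$. Then $\int\psi'^2=o(k)$, and $D_\theta\in\mathcal N_\delta$ for large $k$. Uniformly over $\theta$ and $I$, we have $f_\theta\to f(\mu)$ and $\kappa_\theta\to\mathrm{Cov}(s-\rho\beta B,B)$. So the $\liminf$ is at least
$$\frac{\big(\mathbb E[Xs]-\mathrm{Cov}(s-\rho\beta B,B)_+/f(\mu)\big)_+^2}{\mathbb Es^2+\rho\beta^2\,\mathrm{Var}B}.$$
Let $s$ tend in $L^2$ to the centered version of $X-\beta B$. The denominator tends to $V(\beta)>0$, and the numerator tends to $(\mathrm{Var}X-\beta m-\beta\kappa)^2=V(\beta)^2$.

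For the upper bound, fix $b$, let $\beta=1/(f(\mu)+1/b)$, and take $\delta$ small. The following estimates are uniform over $P\in\mathcal N_\delta$, whose mean $\mu_P$ is $\mu+O(\delta)$. By (1), both $T$ and $\bar z$ are $\mu_P+O_p(k^{-1/2})$. Near $\mu_P$ the jumps of $H_x$ have size $1/n$, so $H_x(T)=H_z(\bar z)+O_p(1/n)$. Asymptotic equicontinuity of the uniform empirical process gives
$$H_P(T)-H_P(\bar z)=(F_z-F_x)(\mu_P)+o_p(k^{-1/2}).$$
Near $\mu_P$ the slope of $H_P$ is $1/\beta+o_\delta(1)$, where $o_\delta(1)$ vanishes as $\delta\to0$. Therefore
$$T=\bar z+\beta\,(F_z-F_x)(\mu_P)+\text{remainder}.$$
By (1), the remainder is at most $2b\|F_z-F_x\|_\infty$, which has fourth moment $O(k^{-2})$ by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. By uniform integrability, its $L^2$ norm is $(o_\delta(1)+o(1))k^{-1/2}$. The main term is unbiased for $\mu_P$ and has variance $(V(\beta)+o_\delta(1)+o(1))/k$. Finally, $\beta$ ranges over $(0,1/f(\mu))$ as $b$ varies. ∎

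**Example 3.2.** For the standard Gaussian, the cap on $\beta$ is slack and the minimum is $1-\frac{2}{\pi(1+\rho)}$. An unlimited strategic sample therefore multiplies the effective sample size by $\pi/(\pi-2)\approx2.75$. For the uniform distribution the factor is $4$. In general the minimum is at least $\mathrm{Var}X-\mathbb E|X-\mu|/f(\mu)$, so a tall spike of density at the mean makes the strategic sample nearly useless, however little mass the spike carries.

## 4. Distributions with Bounded Support

Let $R(k,n)$ be the infimum, over truthful estimators, of the supremum of the MSE over all distributions on $[0,1]$. Throughout this section,
$$\tau=k^{-1/5},\qquad c=5(4\pi^2/27)^{1/5}.$$

We start with a heuristic, which the proofs do not use. Example 3.2 suggests that a hard distribution has most of its mass on $\{0,1\}$ and a narrow spike with density $f$ near $1/2$. Suppose the mean has a prior $\psi^2$ supported under the spike. Relative to $1/(4k)$, the estimator then saves about
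$$\int f\;+\;2\int\frac{\psi^2}{f}\;+\;\frac1k\int\psi'^2 .$$
The three terms come from the reduced variance, the strategic data and the prior. The adversary's best choice is $f=\sqrt2\,\psi$, which leaves $2\sqrt2\,\|\psi\|_1+\|\psi'\|_2^2/k$. Minimizing this subject to $\|\psi\|_2=1$ is the extremal problem for Nash's inequality
$$\|\psi\|_2^6\le\frac{27}{16\pi^2}\|\psi'\|_2^2\,\|\psi\|_1^4$$
(Carlen & Loss, 1993), and the minimum is $c\tau$. Our main result confirms this value.

**Theorem 4.1.** *As $k\to\infty$, uniformly in $n$,*
$$R(k,n)\ge\frac1{4k}\big(1-(c+o(1))\tau\big).$$
*If $n/k^{4/5}\to\infty$, the reverse inequality also holds, and is achieved by a generalized median whose phantoms depend only on the trusted samples.*

The order $k^{4/5}$ in the condition on $n$ cannot be lowered. By the Hodges–Lehmann formula, even honest agents would have to number $(c-o(1))k^{4/5}$ to give this risk.

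### 4.1. Proof of the Lower Bound

Let $r=3c^2\tau^2/50$ and $\psi(\theta)=(1+\cos(\pi\theta/r))/\sqrt{3r}$ on $[-r,r]$. Direct integration, using $c^5=12500\pi^2/27$, gives
$$\int\psi^2=1,\qquad \sqrt2\int\psi=\frac{2c}5\tau,\qquad \frac1k\int\psi'^2=\frac{\pi^2}{3kr^2}=\frac c5\tau .$$
Fix $\eta>0$. On $I=[\frac12-r,\frac12+r]$ define $f(\frac12+t)=\sqrt2\,\psi(t)+\eta/\tau$. Its total mass is $\varepsilon=(2c/5+O(\eta))\tau$. Let $D$ have density $f$ on $I$ and atoms of mass $q=(1-\varepsilon)/2$ at $0$ and $1$.

Apply Proposition 2.4 with $s=(\mathbf 1\{X=1\}-\mathbf 1\{X=0\})/q$ and $\tilde s=0$. Then $\mu_\theta=\frac12+\theta$, $f_\theta=f$, $\kappa_\theta=1$ on $I$, and
$$\mathrm{Var}_\theta(s_\theta)=\frac1{q+\theta}+\frac1{q-\theta}=4\big(1+\varepsilon+o(\tau)\big).$$
We may assume $\mathbb E(\bar g-\mu_\theta)^2\le1/k$, since otherwise we are done. The function $1/f$ is $O_\eta(\tau/r)$-Lipschitz on $I$, and $k^{-1/2}=o(r)$. Hence
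$$\mathbb E\frac1{f(\bar g)}=\mathbb E\frac1{f(\mu_\theta)}+o(\tau)\le\frac1{\sqrt2}\int\psi+o(\tau)=\frac c5\tau+o(\tau).$$
The proposition yields
$$4k\,R(k,n)\ge\frac{(1-c\tau/5-o(\tau))^2}{1+\varepsilon+c\tau/5+o(\tau)}=1-\big(c+O(\eta)+o(1)\big)\tau .$$
Nothing here depends on $n$, and $\eta$ is arbitrary. ∎

### 4.2. Proof of the Upper Bound

We use the calibrated phantoms rule with anchor $\bar z-u(\bar z)$, where $u$ is a small correction learned from a pilot sample. Where the population is sparse, the strategic reports reduce the error. Where it is dense, $u$ increases quickly and reduces the error by shrinkage. The difficulty is that $D$ may have atoms or oscillate at any scale.

Fix $c_1\in(0,c)$ and $L>1$. All $O(\cdot)$ and $o(\cdot)$ terms may depend on these constants but are uniform in $D$. Set
$$\sigma^2=\frac1{4k},\qquad\omega^2=\frac1{4k}+\frac1{4n},\qquad b=L\tau,\qquad \ell=k^{-9/20}.$$
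The assumption on $n$ says that
$$\sqrt\tau\,\omega=o(\sigma).\tag{2}$$
We write $\varphi_\sigma$ for the density of $N(0,\sigma^2)$.

**Step 1: The pilot.** Setting aside $\lceil k^{3/4}\rceil$ trusted samples changes $1/k$ by a factor $1+o(\tau)$. We may therefore assume that such a pilot is available in addition to $\mathbf z$. Let $P$ be its empirical distribution, and define
$$d(P)=1-4\,\mathrm{Var}(P)=\mathbb E_P[4X(1-X)]+(2\mu(P)-1)^2 .$$
Write $d=d(D)$. With probability $1-O(k^{-2})$,
$$|d(P)-d|\le k^{-1/3},\qquad |P(J)-D(J)|\le\sqrt\tau\,(D(J)+\sigma)\ \text{ for all intervals }J.\tag{3}$$
The first bound follows from Hoeffding's inequality. For the second, the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Section 5) give, with this probability and simultaneously for all intervals,
$$|P(J)-D(J)|=O\big(\sqrt{D(J)\lambda}+\lambda\big),\qquad\lambda=k^{-3/4}\log k .$$
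This suffices because $\lambda=o(\tau\sigma)$. Our estimator is bounded, so the failure event is negligible. From now on we condition on a pilot satisfying (3).

Let $w=d(P)/\tau$. If $w\ge c_1$, we put all phantoms at $\bar z$ and thus return $\bar z$. The MSE is then $\sigma^2(1-d)\le\sigma^2(1-c_1\tau+o(\tau))$. So assume $w<c_1$. Then
$$d=w\tau+o(\tau)=O(\tau),\qquad \mu=\tfrac12+O(\sqrt\tau).$$

**Step 2: The gain from the strategic reports.** Let $\xi\sim N(0,1/(4n))$, and define
$$\Lambda_P(t,a)=t-\mathbb E\,Q_P\big(H_P(t)-a-\xi\big)=\int\Big(\Pr\big[H_P(t)-H_P(t')\le a+\xi\big]-\mathbf 1\{t'\ge t\}\Big)dt'.\tag{4}$$
Define $\Lambda_D$ in the same way. As we will see, it describes the average correction that the reports make to an anchor $t$ when $\bar z$ overshoots by $a$. Both functions are nondecreasing and $b$-Lipschitz in $a$, and are bounded in absolute value by $b(|a|+\omega)$. Let
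$$\gamma(\theta)=\frac1{\sigma^2}\int a\varphi_\sigma(a)\big[\Lambda_P(\theta+a,a)-\Lambda_P(\theta+a,0)\big]\,da .$$
Let $U$ be the uniform density on $[-\ell/2,\ell/2]$. Put $\bar\gamma=U*\gamma$ and $J_\theta=[\theta-\ell/2,\theta+\ell/2]$.

**Lemma 4.2.** *The following hold uniformly in $\theta$.*

*(a) $0\le\gamma\le b$, and $\gamma$ is $(4b/\sigma)$-Lipschitz.*

*(b) $\int a\varphi_\sigma(a)\Lambda_P(\theta+a,a)\,da=\sigma^2\gamma(\theta)+o(\tau\sigma^2)$.*

*(c) $\bar\gamma(\theta)\ge\big(P(J_\theta)/\ell+1/b\big)^{-1}-o(\tau)$.*

*Proof.* Put $\Gamma_t(a)=\sigma^{-2}a\varphi_\sigma(a)[\Lambda_P(t,a)-\Lambda_P(t,0)]$, so that $\gamma(\theta)=\int\Gamma_t(t-\theta)\,dt$. We have
$$0\le\Gamma_t(a)\le\frac{ba^2}{\sigma^2}\varphi_\sigma(a),\qquad|\Gamma_t'(a)|\le\frac b{\sigma^2}\Big(2|a|+\frac{|a|^3}{\sigma^2}\Big)\varphi_\sigma(a).$$
Integrating these bounds gives (a).

For (b), formula (4) gives $\Lambda_P(t,0)=\int N(t,t')\,dt'$, where
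$$N(t,t')=\mathrm{sgn}(t-t')\Pr\big[\xi\ge|H_P(t)-H_P(t')|\big].$$
This kernel is antisymmetric, and $|N(t,t')|\le\Pr[b\xi\ge|t-t'|]$. The function $\chi(t)=(t-\theta)\varphi_\sigma(t-\theta)$ satisfies $\|\chi'\|_1\le2$. Therefore
$$\Big|\int\chi(t)\Lambda_P(t,0)\,dt\Big|=\frac12\Big|\iint(\chi(t)-\chi(t'))N(t,t')\,dt\,dt'\Big|\le\int|h|\Pr[b\xi\ge|h|]\,dh\le b^2\omega^2,$$
which is $o(\tau\sigma^2)$ by (2).

For (c), Gaussian integration by parts and (4) give
$$\int\Gamma_t(a)\,da=\int\varphi_\omega\big(H_P(t)-H_P(t')\big)\,dt' .$$
Now $\ell\bar\gamma(\theta)=\iint\mathbf 1\{t-a\in J_\theta\}\Gamma_t(a)\,da\,dt$. Replacing the indicator by $\mathbf 1\{t\in J_\theta\}$ changes this by $O(b\sigma)=o(\tau\ell)$. Hence
$$\ell\bar\gamma(\theta)+o(\tau\ell)\ge\iint_{J_\theta^2}\varphi_\omega\big(H_P(t)-H_P(t')\big)\,dt\,dt'=\int p(y)^2\,dy,$$
where $p(y)=\int_{J_\theta}\varphi_{\omega/\sqrt2}(y-H_P(t))\,dt$. The function $p$ has mass $(1-o(1))\ell$ on an interval of length $P(J_\theta)+\ell/b+2\omega\log k$. Since $\omega\log k=o(\ell/b)$, Cauchy–Schwarz gives (c). ∎

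**Step 3: The anchor.** We take $\hat t=\bar z-u(\bar z)$ with $u=u_1+u_2$. The term $u_1$ supplies the shrinkage, and $u_2$ lets us replace $\gamma$ by its local average $\bar\gamma$. Both depend on the data only through the pilot.

Let $e=c_1-w>0$, and let $\Theta$ solve
$$8\Theta'=(e+\Theta^2)^2,\qquad\Theta(0)=0.$$
Then $\Theta(y)=\sqrt e\,\Theta_1(e^{3/2}y)$, where $\Theta_1$ is the solution for $e=1$. This solution exists on $(-2\pi,2\pi)$, because $\int_0^\infty8(1+v^2)^{-2}dv=2\pi$. Maximizing over $w$ gives
$$w\,e^{3/2}\le\frac{2c_1}5\Big(\frac{3c_1}5\Big)^{3/2}=4\pi\Big(\frac{c_1}c\Big)^{5/2}<4\pi .$$
This is where the value of $c$ enters. It follows that $|\Theta|$ and $\Theta'$ are bounded on $[-w/2,w/2]$ by a constant $C_1$ that depends only on $c_1$.

Let $M(t)=\mathbb E_P[4X(1-X)\mathbf 1\{X\le t\}]$, which lies in $[0,w\tau]$. Put $\bar M=U*M$ and $m=\bar M'$, so that $0\le m\le c\tau/\ell$. Define
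$$u_1=\sigma\sqrt\tau\;\Theta\Big(\frac{\bar M}\tau-\frac w2\Big),\qquad\text{so that}\qquad u_1'=\frac{\tau^2}2\,\Theta'\,m\ge0 .$$
Here and below, $\Theta$ and $\Theta'$ are evaluated at $\bar M/\tau-w/2$.

For almost every $\theta$ with $|\theta-\frac12|\le k^{-1/20}$, we have $P(J_\theta)/\ell\le(1+o(1))m(\theta)$. Put $h=m+1/b$. At such $\theta$, Lemma 4.2(c) and the AM–GM inequality give
$$\begin{aligned}
2(1-d)u_1'+2\bar\gamma-\frac{u_1^2}{\sigma^2}
&\ge(1-d)\tau^2\Theta'h+\frac2h-\frac{\tau\Theta'}L-\tau\Theta^2-o(\tau)\\
&\ge\tau\Big(\sqrt{8\Theta'}-\Theta^2-\frac{C_1}L-o(1)\Big)=\tau\Big(e-\frac{C_1}L-o(1)\Big).
\end{aligned}\tag{5}$$

To define $u_2$, take a real Schwartz function $\zeta$ with integral $1$ and compactly supported Fourier transform, rescaled so that $\int|t\,\zeta(t)|\,dt\le1/(4L^2)$. Dividing Fourier transforms gives $\zeta=\varphi_1*K$ for a Schwartz function $K$ with integral $1$. Let $K_\sigma=\sigma^{-1}K(\cdot/\sigma)$. By Lemma 4.2(a),
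$$\|\varphi_\sigma*K_\sigma*\gamma-\gamma\|_\infty\le\tau/L .$$
Set $\Psi(t)=\int_{-\infty}^t(U-K_\sigma)$ and $u_2=\Psi*\gamma$. Since $\|\Psi\|_1=O(\ell)$, we get $\|u_2\|_\infty=O(b\ell)=o(\sigma\sqrt\tau)$. Moreover, $u_2'=\bar\gamma-K_\sigma*\gamma=O(\tau)$, and so
$$\varphi_\sigma*u_2'+\gamma\ge\varphi_\sigma*\bar\gamma-\tau/L.\tag{6}$$
Since $\tau^3/\ell=o(\sqrt\tau)$, the sum $u$ satisfies
$$\|u\|_\infty=O(\sigma\sqrt\tau),\qquad\|u'\|_\infty=O(\sqrt\tau).\tag{7}$$

**Step 4: Reduction to Gaussian noise.** Define
$$t(a)=\mu+a-u(\mu+a),\qquad \mathcal E(a,\xi)=Q_D\big(H_D(t(a))-a-\xi\big)-\mu .$$
For large $k$ we have $|\mathcal E(a,\xi)|\le2|a|+\sigma+b|\xi|$.

**Lemma 4.3.** *Let $G\sim N(0,(1-d)\sigma^2)$ be independent of $\xi$. Then $\mathbb E(T-\mu)^2=\mathbb E\,\mathcal E(G,\xi)^2+o(\tau\sigma^2)$.*

*Proof.* Let $A=\bar z-\mu$, so that $\hat t=t(A)$, and let $I=[1/4,3/4]$. We first show that $\xi$ can be coupled with $\mathbf x$, independently of $\mathbf z$, so that
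$$Z=\sup_I|F_z-F+A|+\sup_I|F_x-F-\xi|\quad\text{satisfies}\quad\|Z\|_2=O(\sqrt\tau\,\omega)=o(\sigma).\tag{8}$$

We have $D(I)\le4d/3$. Condition on the number of samples in $(1/4,3/4]$ and apply the DKW inequality. This shows that the oscillations of $F_z-F$ and $F_x-F$ on $I$ have $L^2$ norms $O(\sqrt{\tau/k})$ and $O(\sqrt{\tau/n})$. It remains to treat the single point $1/4$.

The variable $Y=X-\mathbf 1\{X>1/4\}$ satisfies $Y^2\le|Y|\le4X(1-X)$. The quantity $(F_z-F)(1/4)+A$ is the centered trusted average of $Y$, so its $L^2$ norm is at most $\sqrt{d/k}$.

Also, $F(1/4)=1-\mu+\mathbb EY=\frac12+O(\sqrt\tau)$. Thus $(F_x-F)(1/4)$ is a centered binomial proportion with standard deviation $(1+O(\tau))/(2\sqrt n)$. A standardized sum of $n$ i.i.d. variables with bounded kurtosis can be coupled with a standard normal to within $O(n^{-1/2})$ in $L^2$ (Rio, 2009). So $(F_x-F)(1/4)$ can be coupled with $\xi$ to within $O(1/n+\tau/\sqrt n)=O(\sqrt{\tau/n})$. This proves (8).

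Let $T^*=\mu+\mathcal E(A,\xi)$. Outside an event of probability $O(k^{-10})$, we have $\hat t\in[1/3,2/3]$, and both $T$ and $T^*$ lie within $2b$ of $\hat t$. They are the points where the functions
$$H_x(\cdot)-H_z(\hat t)\qquad\text{and}\qquad H_D(\cdot)-H_D(\hat t)+A+\xi$$
change sign. These functions differ by at most $Z$ on $I$ and increase at rate at least $1/b$, so $|T-T^*|\le bZ$. Hence $\|T-T^*\|_2=o(\tau\sigma)$. Since $\|\mathcal E(A,\xi)\|_2=O(\sigma)$,
$$\mathbb E(T-\mu)^2=\mathbb E\,\mathcal E(A,\xi)^2+o(\tau\sigma^2).$$

Finally, $\mathcal E$ is nondecreasing in $a$, because $t(\cdot)$ increases at rate at least $1/2$ and $H_D$ at rate at least $1/b\ge2$. So for fixed $\xi$, the function $\mathcal E^2$ has supremum and total variation $O((\sigma\log k+b|\xi|)^2)$ on $|a|\le\sigma\log k$. By the Berry–Esseen theorem, the CDFs of $A$ and $G$ differ by $O(k^{-1/2})$. Both variables have superpolynomially small tails beyond $\sigma\log k$. Replacing $A$ by $G$ therefore costs $O(\sigma^2k^{-1/2}\log^2k)=o(\tau\sigma^2)$. ∎

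**Step 5: The risk.** Write $\mathcal E(G,\xi)=G-u(\mu+G)-\Delta$. Then $\mathbb E[\Delta\mid G]=\Lambda_D(t(G),G)$ and $\|\Delta\|_2\le b\omega=o(\sigma\sqrt\tau)$. Expanding the square and integrating by parts gives
$$\mathbb E\,\mathcal E^2=(1-d)\sigma^2\big(1-2\,\mathbb Eu'(\mu+G)\big)-2\,\mathbb E\big[G\Lambda_D(t(G),G)\big]+\mathbb E\,u_1(\mu+G)^2+o(\tau\sigma^2).\tag{9}$$

We make three replacements in the middle term. Each costs $O(\sqrt\tau\,b\sigma\omega)$, which is $o(\tau\sigma^2)$ by (2).

1. *Replace $\Lambda_D$ by $\Lambda_P$.* By (3), an increment $y=H_D(t)-H_D(t')$ differs from the corresponding increment of $H_P$ by at most $\sqrt\tau(|y|+\sigma)$. Put $a'=2\sqrt\tau(|a|+\sigma)$. The condition $H_P(t)-H_P(t')\le a$ follows from $y\le a-a'$ and implies $y\le a+a'$. So $Q_P(H_P(t)-a)$ and $Q_D(H_D(t)-a)$ differ by at most $ba'$. Applying this to $a+\xi$ gives $|\Lambda_P-\Lambda_D|(t,a)=O(\sqrt\tau\,b(|a|+\omega))$.

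2. *Replace $G\Lambda_P(t(G),G)$ by $G'\Lambda_P(\mu+G',G')$, where $G'=t(G)-\mu$.* The first argument of $\Lambda_P$ is unchanged, and $|G'-G|=O(\sigma\sqrt\tau)$ by (7). The bounds stated after (4) give the claimed cost.

3. *Replace the law of $G'$ by $N(0,\sigma^2)$.* By (7), $d=O(\tau)$ and a change of variables, the density of $G'$ differs from $\varphi_\sigma$ by at most $O(\sqrt\tau)\varphi_{2\sigma}$.

Lemma 4.2(b) now shows that $\mathbb E[G\Lambda_D(t(G),G)]=\sigma^2\gamma(\mu)+o(\tau\sigma^2)$.

The functions $u_2'$ and $\bar\gamma$ are $O(\tau)$, and the law of $G$ is within $o(1)$ of $N(0,\sigma^2)$ in total variation. So (6) gives
$$(1-d)\,\mathbb Eu_2'(\mu+G)+\gamma(\mu)\ge\mathbb E\bar\gamma(\mu+G)-\tau/L-o(\tau).$$
Substituting into (9) and using Lemma 4.3,
$$\frac{\mathbb E(T-\mu)^2}{\sigma^2}\le1-d-\mathbb E\Big[\Big(2(1-d)u_1'+2\bar\gamma-\frac{u_1^2}{\sigma^2}\Big)(\mu+G)\Big]+\frac{2\tau}L+o(\tau).$$
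The integrand is always at least $-C_1^2\tau$, and with probability $1-o(1)$ it obeys (5). Since $d=w\tau+o(\tau)$ and $w+e=c_1$, we conclude that
$$4k\,\mathbb E(T-\mu)^2\le1-\Big(c_1-\frac{C_1+2}L-o(1)\Big)\tau .$$
Letting $k\to\infty$, then $L\to\infty$, and then $c_1\uparrow c$ proves the upper bound. A diagonal choice of $L$ and $c_1$ gives a single sequence of estimators. This completes the proof of Theorem 4.1. ∎

The estimator can also be made range-respecting in $\mathbf x$, as Caragiannis et al. require. Deleting $\alpha_0$ and $\alpha_n$ projects $T$ onto $[\min\mathbf x,\max\mathbf x]$. By Markov's inequality, $\Pr[\min\mathbf x>\mu+y]\le(1-y)^n$ for $y\in[0,1]$, and likewise for the maximum. The projection therefore adds at most $4/n^2=o(\tau\sigma^2)$ to the MSE.

## 5. Discussion

The two theorems differ because of the cap $1/f(\mu)$. For a fixed smooth distribution, the cap leaves room for a constant-factor gain. In the worst case, a fraction of order $k^{-1/5}$ of the population, placed in a window of width of order $k^{-2/5}$ around the mean, prevents any truthful estimator from reacting much to the other reports.

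Theorem 4.1 is asymptotic, and its convergence is slow: the correction $ck^{-1/5}$ drops below $1$ only at $k\approx4{,}570$. We have not determined the minimax risk for small $k$, or the constant when $n$ is a fixed multiple of $k^{4/5}$.

Our lower bounds use truthfulness for *all* single-peaked utilities. If utilities are known to be symmetric, a vote between two points computed from the trusted sample is also truthful (Massó & Moreno de Barreda, 2011), and Lemma 2.1 fails. Rules that are truthful only in expectation for a specific utility are likewise outside our bounds. It would be interesting to know what strategic samples are worth under these weaker requirements.
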